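# Instance-Incremental Mining of Frequent Closed Patterns in Uniquely Labelled Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the frequent closed graphs of a stream be kept exact after every single transaction, at a cost proportional to what changes? We show that they can when the vertices of each transaction have distinct labels, a setting that includes itemsets. Suppose the dataset holds $n$ transactions of at most $m$ edges each, and an insertion or deletion changes the entries of $\Delta$ frequent closed connected patterns. Our deterministic algorithm performs the update in worst-case time $O((1+\Delta)\,m^3\log^2(nm))$, for any support threshold. It stores the current transactions, together with a small certificate for each frequent closed pattern. For a fixed threshold it can also maintain the relative-support coreset. Under the Strong Exponential Time Hypothesis, no such update bound holds if a label may occur twice in a transaction, or if the threshold may be lowered.

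**Categories and Subject Descriptors:** H.2.8 [Database applications]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Data streams, closed patterns, graphs, dynamic algorithms

## 1. INTRODUCTION

Frequent closed patterns describe all the frequent patterns of a dataset, with their supports, and are often far fewer. On a data stream, this description has to follow a dataset that gains new transactions and loses old ones.

Bifet, Holmes, Pfahringer and Gavaldà [1] introduced this task for graphs. Their miners process a batch at a time and combine weighted sets of closed graphs, called coresets. The output lags behind the stream, and patterns near the threshold can be lost or wrongly included. They left open whether graph mining can be made efficiently *instance-incremental*.

Suppose that an update creates, removes or changes the support of $\Delta$ frequent closed patterns. Reporting these changes takes time $\Omega(1+\Delta)$, so this is the natural target. The obstacle is the support threshold $\sigma$. One transaction can make exponentially many patterns frequent at once. Each of them rests on $\sigma-1$ earlier transactions, which the miner has no time to revisit. Tracking nearly frequent patterns in advance does not solve the problem, since they may greatly outnumber the frequent ones.

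We overcome the obstacle by storing evidence of *infrequency*. A pattern of support $\sigma+e-1$ needs only $e$ counterexamples to rule out an extension. These counterexamples pass from a pattern to its superpatterns, and one update creates a need for only a few new ones. For datasets of $n$ transactions with at most $m$ edges each, we obtain the following results.

- If labels are distinct within each transaction, the frequent closed connected patterns and their exact supports can be maintained in worst-case time $O((1+\Delta)m^3\log^2(nm))$ per insertion, deletion or unit increase of $\sigma$ (Theorem 1). This covers closed itemsets.
- In the same setting, with $\sigma$ fixed, the exact weights of the coreset of [1] cost $O(m^4)$ further arithmetic operations per changed pattern (Theorem 2).
- If a label may occur twice in a transaction, the Strong Exponential Time Hypothesis (SETH) excludes update time $n^{1-\epsilon}\,\mathrm{poly}(m,\Delta)$ (Theorem 3).
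- Under SETH, no batch miner lists the $C$ frequent closed itemsets with their supports in time $(n+C)^{2-\epsilon}\,\mathrm{poly}(m)$. Consequently, Theorem 1 cannot be extended to decreases of $\sigma$ (Theorem 4 and Corollary 2).

The guarantees concern time: our miner stores the current window. The contribution is theoretical, and we report no experiments.

Section 2 fixes notation. Sections 3 and 4 develop the certificates and their storage. Section 5 presents the miner, and Section 6 adds the coreset weights. Section 7 proves the lower bounds, and Section 8 concludes.

### 1.1 Related Work

Exact incremental itemset mining goes back to FUP [5] and to methods based on the negative border [14]. Both return to the old data when new candidates appear. For closed itemsets on streams, there are three main approaches.

- Moment [6] keeps a boundary around the frequent closed itemsets, and consults the stored transactions when the boundary moves.
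- CFI-Stream [10] and CICLAD [11] keep all closed itemsets, including infrequent ones.
- IncMine [4] and the method of [17] give approximate answers.

To our knowledge, no earlier exact miner has update time linear in $\Delta$ and polylogarithmic in $n$ at arbitrary thresholds, even for itemsets. Measuring an update by the size of the change follows Ramalingam and Reps [13].

Graphs with distinct vertex labels are called *relational graphs* by Yan, Zhou and Han [18]. They arise when vertices are named entities, such as genes, hosts or people. Static enumeration by repeated extension and closure is used in LCM [15], and for connected patterns by Boley et al. [3]. We use the same traversal.

The idea closest to our certificates is the *diffset* of Zaki and Gouda [19], which lists the transactions lost when a pattern is extended. We also keep truncated lists for infrequent extensions, and show how to repair them after an update. Section 6 adapts the fast Möbius transform of Björklund et al. [2].

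## 2. PRELIMINARIES

A *transaction* is a labelled graph with at most $m$ edges and a unique identifier. It is *uniquely labelled* if no two of its vertices have the same label. We assume this until Section 7.

An edge is then named by the labels of its endpoints and its own label, if any. A transaction is a set of edges, and subgraph containment is set inclusion. The supply of labels is unlimited, so some edges occur in no transaction. We work on a word RAM in which the labels and identifiers in use fit in a word.

A *pattern* is a nonempty connected set of edges. Itemsets are the case in which all edges share one vertex. An edge $j\notin X$ is *adjacent* to $X$ if $X+j$ is a pattern. In particular, every edge is adjacent to $\emptyset$.

For an edge set $X$, let $T(X)$ be the set of transactions containing $X$, and let $\mathrm{supp}(X)=|T(X)|$. We write $T(i)$ for $T(\{i\})$. Given an integer $\sigma\ge1$, the set $X$ is *frequent* if $\mathrm{supp}(X)\ge\sigma$. A pattern is *closed* if every proper superpattern has smaller support.

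For a frequent pattern $X$, its *closure* $\mathrm{cl}(X)$ is the connected component containing $X$ in the intersection of the transactions of $T(X)$. Three facts follow directly:

- $T(\mathrm{cl}(X))=T(X)$.
- $X$ is closed if and only if $X=\mathrm{cl}(X)$.
- Every frequent closed pattern containing $X$ contains $\mathrm{cl}(X)$.

The miner maintains a table of the frequent closed patterns and their supports. For an update, $\Delta$ is the number of entries created, removed or altered, and $n$ is the larger of the dataset sizes before and after it. Put $L=\log(2+nm)$.

**Proposition 1.** *Let $\mathcal D^+$ be obtained from $\mathcal D^-$ by adding a transaction $t$. Let $\mathcal A$ be the set of frequent closed patterns of $\mathcal D^+$ contained in $t$.*

1. *Every frequent closed pattern of $\mathcal D^-$ is frequent and closed in $\mathcal D^+$.*
2. *The two tables differ exactly on $\mathcal A$, so $\Delta=|\mathcal A|$.*
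3. *$\mathcal A$ consists of the patterns reachable from $\emptyset$ by steps $P\to\mathrm{cl}(P+j)$ in $\mathcal D^+$, where $j\in t$ is adjacent to $P$ and $P+j$ is frequent.*

*Proof.* A transaction that contains a pattern but not one of its superpatterns still does so in $\mathcal D^+$. This gives (1).

If $X\not\subseteq t$, the supports of $X$ and of its superpatterns do not change. If $X\subseteq t$, its support does change. With (1), this gives (2).

For (3), every step stays inside $t$, because $t\in T(P+j)$. Conversely, let $Y\in\mathcal A$ and suppose that $P\subsetneq Y$ has been reached. As $Y$ is connected, some $j\in Y$ is adjacent to $P$. Then $P+j$ is frequent and $P\subsetneq\mathrm{cl}(P+j)\subseteq Y$. Repeating this step reaches $Y$. ∎

## 3. KERNELS OF FREQUENT PATTERNS

The *excess* of a frequent edge set $X$ is
$$e(X)=\mathrm{supp}(X)-\sigma+1\ \ge 1.$$
A *kernel* of $X$ is a set $K\subseteq T(X)$ such that, for every edge $i$,
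$$|K\setminus T(i)|\ \ge\ \min\{e(X),\,|T(X)\setminus T(i)|\}. \tag{1}$$
Thus, among the transactions that contain $X$ and lack $i$, a kernel holds either all of them or at least $e(X)$.

The definition depends on $X$ only through $T(X)$, so a pattern and its closure have the same kernels. Kernels are nonempty, as we see by taking an edge $i$ that occurs nowhere.

| Transaction Id | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Edges | $abcd$ | $abc$ | $abc$ | $abd$ | $ac$ | $bd$ |

*Table 1: Six transactions on four edges with a common vertex.*

In Table 1 with $\sigma=4$, the pattern $a$ has excess 2, and $\{2,4,5\}$ is a kernel. It remains a kernel if we add a million copies of transaction 1 and raise $\sigma$ by a million.

Although (1) mentions only single edges, it determines all frequent supersets.

**Proposition 2.** *Let $K$ be a kernel of $X$, and let $Y\supseteq X$.*

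1. *$Y$ is frequent if and only if $|K\setminus T(Y)|<e(X)$. In that case $\mathrm{supp}(Y)=\mathrm{supp}(X)-|K\setminus T(Y)|$.*
2. *If $Y$ is frequent, then $K\cap T(Y)$ is a kernel of $Y$.*
3. *An edge lies in every transaction of $T(X)$ if and only if it lies in every transaction of $K$.*

*Proof.* The set $Y$ is frequent exactly when $|T(X)\setminus T(Y)|<e(X)$. This implies $|K\setminus T(Y)|<e(X)$.

Conversely, suppose $|K\setminus T(Y)|<e(X)$. Then $|K\setminus T(i)|<e(X)$ for every $i\in Y$, so (1) forces $T(X)\setminus T(i)\subseteq K$. Taking the union over $i\in Y$ gives $T(X)\setminus T(Y)=K\setminus T(Y)$. This proves the first claim.

For the second, fix an edge $i$. If $K$ contains all of $T(X)\setminus T(i)$, then $K\cap T(Y)$ contains all of $T(Y)\setminus T(i)$. Otherwise at least $e(X)$ members of $K$ lack $i$, and the number of these in $T(Y)$ is at least
$$e(X)-|T(X)\setminus T(Y)|=e(Y).$$

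The third claim follows from (1) and $e(X)\ge1$. ∎

Updates disturb a kernel very little.

**Proposition 3.** *Suppose that $X$ is frequent after an update. Let $K$ be a kernel of $X$ before the update, or let $K=\emptyset$ if $X$ has just become frequent.*

1. *After deleting $t$, the set $K-t$ is a kernel.*
2. *After raising $\sigma$, or inserting a transaction that does not contain $X$, the set $K$ is a kernel.*
3. *After inserting $t\supseteq X$, the set $K+t$ satisfies (1) for all $i\notin t$, and falls short by at most one for each $i\in t$.*

*Proof.* Deleting a transaction outside $T(X)$ changes nothing in (1). Deleting $t\in T(X)$ lowers the excess by one. If $K$ held all transactions of $T(X)$ lacking $i$, then $K-t$ still does. Otherwise it held at least the old excess, and it loses at most one. This proves the first claim.

In the second case, the right side of (1) does not increase.

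In the third case, $K$ satisfied (1) before the update. This includes a newly frequent $X$, whose old value of $\mathrm{supp}(X)-\sigma+1$ was zero. For $i\notin t$, both sides increase by one. For $i\in t$, the left side is unchanged and the right side increases by at most one. ∎

An insertion therefore calls for at most $m$ repairs, however many edges occur in the dataset. The next proposition keeps kernels small. Call an edge $i$ *tight* for $K$ if $|K\setminus T(i)|\le e(X)$.

**Proposition 4.** *Let $K$ be a kernel of $X$ with $|K|>2m\,e(X)$. Then fewer than $2m$ edges are tight, and*
$$\sum_{i\text{ tight}}|K\setminus T(i)|<|K|. \tag{2}$$
*Some member of $K$ contains every tight edge, and removing any such member leaves a kernel.*

*Proof.* A tight edge lies in more than $|K|/2$ members, and each member has at most $m$ edges. So there are fewer than $2m$ tight edges. The sum in (2) is then less than $2m\,e(X)<|K|$, and some member contributes nothing to it.

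Removing that member leaves the left side of (1) unchanged for tight edges. For the other edges, the left side remains at least $e(X)$. ∎

## 4. STORING AND SEARCHING KERNELS

We keep a *record* $(X,\mathrm{supp}(X),K(X))$ for every frequent closed pattern $X$, where $K(X)$ is a kernel. There is also a *root* record for $\emptyset$, with $K(\emptyset)$ equal to the whole dataset. While there are fewer than $\sigma$ transactions, only the root is needed.

Records are found through a trie of sorted edge lists, with a balanced search tree at each trie node. An access takes $O(mL)$ time. Records are also linked into buckets by support, and transactions are stored by identifier.

### 4.1 The Index

Let $*$ be a dummy edge that belongs to every transaction. We represent a set $K$ by two balanced search trees:

- The first holds a key $(j,i,\mathrm{id}(\tau))$ for every $\tau\in K$ and all $j,i\in\tau\cup\{*\}$. Its nodes store subtree sizes.
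- The second orders the edges occurring in $K$ by their number of occurrences.

Both trees are made persistent by path copying [7]. Copying $K$ then takes constant time, and adding or removing a transaction takes $O(m^2L)$ worst-case time. Discarded nodes are recycled lazily, at constant cost per allocation.

For a range $R$ of identifiers, let $\mathrm{miss}_K(j,i;R)$ count the members of $K$ in $R$ that contain $j$ and lack $i$. It is the number of keys $(j,*,\cdot)$ in the range minus the number of keys $(j,i,\cdot)$, so it takes $O(L)$ time. We omit $R$ for the full range.

The index supports *bisection*. Suppose that an additive function of ranges is positive on the full range. Split the range at the median current identifier, found in the root index, and keep a half on which the function is positive. After $O(L)$ splits, we have a single transaction on which it is positive.

### 4.2 Extensions and Queries

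Extend$(P,j)$ takes a record $P$ and an adjacent edge $j$. By Proposition 2(1), the number $\mathrm{miss}_{K(P)}(*,j)$ decides whether $P+j$ is frequent, and if so gives its support.

In that case $K(P)\cap T(j)$ is a kernel of $P+j$. Take any member $\tau$ of it. By Proposition 2(3), the edges common to $T(P+j)$ are those $i\in\tau$ with $\mathrm{miss}_{K(P)}(j,i)=0$. Their component containing $P+j$ is $\mathrm{cl}(P+j)$. The total time is $O(mL)$.

Lookup$(X)$ takes any pattern $X$ with at most $m$ edges. It starts with $P=\emptyset$. While $X\not\subseteq P$, it chooses $j\in X$ adjacent to $P$ and moves to the record of $\mathrm{cl}(P+j)$. Such an edge exists because $X$ is connected and, after the first step, shares an edge with $P$.

Throughout, $T(P)\supseteq T(X)$. Hence if an extension is infrequent, so is $X$. Otherwise the procedure ends at a closed $P\supseteq X$ with $T(P)=T(X)$, which is $\mathrm{cl}(X)$. This takes $O(m^2L)$ time.

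## 5. INSTANCE-INCREMENTAL MINING

Both insertion and deletion traverse the set $\mathcal A$ of Proposition 1. By Proposition 3, all other pattern records remain valid without being touched.

### 5.1 Inserting a Transaction

Figure 1 gives the insertion procedure. Old records remain available until its last line.

```
Insert(t)
    Input: A transaction t.
    Output: The records of the enlarged dataset.

 1  make a new root record containing t, and put it in a queue
 2  for every P taken from the queue and every j in t adjacent to P
 3      run Extend(P, j) on the new record of P
 4      if P + j is frequent and X = cl(P + j) has no new record
 5          if supp(X) = σ then K ← ∅
 6          else K ← copy of the kernel found by Lookup(X)
                     in the old records
 7          add t to K
 8          for every i in t
 9              if miss_K(*, i) < miss_K(P)(j, i)
10                  add to K one member of K(P) \ K
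                        that contains j and lacks i
11          make the new record (X, supp(X), K), and enqueue it
12  install all new records
```

*Figure 1: The insertion procedure*

**Proposition 5.** *Insert produces valid records in time $O((1+\Delta)m^3L^2)$.*

*Proof.* We use induction on the order in which new records are made. The new root is valid. Suppose that $X$ is reached from a valid new record $P$ through the edge $j$.

If $X$ now has support $\sigma$, it has just become frequent. Otherwise Lookup finds its old closure, whose kernel is an old kernel of $X$, even if $X$ was not closed before. In both cases Proposition 3(3) applies after line 7. Only edges $i\in t$ can violate (1), each by at most one.

By Proposition 2(2), $K(P)\cap T(j)$ is a kernel of $P+j$ in the new dataset, and hence of $X$. Therefore
$$\mathrm{miss}_{K(P)}(j,i)\ \ge\ \min\{e(X),\,|T(X)\setminus T(i)|\}.$$
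If the test in line 9 fails, (1) already holds for $i$. If it succeeds, apply bisection to
$$\mathrm{miss}_{K(P)}(j,i;R)-\mathrm{miss}_K(*,i;R).$$
This finds a member of $K(P)$ that contains $j$, lacks $i$ and is not in $K$. It belongs to $T(P+j)=T(X)$, and adding it removes any deficit for $i$. Additions cannot break (1) for other edges, so the final $K$ is a kernel.

By Proposition 1, exactly the patterns of $\mathcal A$ receive new records. Each costs one Lookup, at most $m$ extensions, at most $m$ bisections and at most $m+1$ additions. The total is $O(m^3L+mL^2)$ per record. ∎

The algorithm never builds the inherited kernel $K(P)\cap T(j)$, which may be large. It only draws up to $m$ transactions from it.

### 5.2 Deleting a Transaction

To delete $t$, first list $\mathcal A$ by Proposition 1(3), using Extend on the old records. Remove $t$ from the root. Then process each $X\in\mathcal A$ as follows.

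1. Decrease its support, and remove $t$ from $K(X)$ if it is there. If $X$ is now infrequent, discard the record.
2. Otherwise $K(X)$ is still a kernel, by Proposition 3(1). Compute $\mathrm{cl}(X)$ from the edges common to $K(X)$, as in Extend. If $X$ is no longer closed, discard the record.
3. If the record survives, repeat the following at most $2m$ times: if $|K(X)|>2m\,e(X)$, remove a member containing all tight edges.

No record has to be created, by Proposition 1(1).

In step 3, the second tree of the index lists the tight edges. By (2), the required member is found by bisection on
$$|K(X)\cap R|-\sum_{i\text{ tight}}\mathrm{miss}_{K(X)}(*,i;R).$$
One removal takes $O(mL^2+m^2L)$ time. The whole deletion therefore takes $O((1+\Delta)m^3L^2)$ time.

### 5.3 The Complete Miner

To raise $\sigma$ by one, discard the pattern records in the bucket of support $\sigma$. Closedness does not depend on the threshold, and the remaining kernels stay valid.

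**Theorem 1.** *For uniquely labelled transactions with at most $m$ edges, the frequent closed patterns and their exact supports can be maintained deterministically, starting from the empty dataset, with these guarantees.*

1. *An insertion, a deletion or a unit increase of $\sigma$ takes worst-case time $O((1+\Delta)m^3L^2)$.*
2. *In time $O(m^2L)$ one can decide whether a given pattern is frequent, and if so find its support and closure.*
3. *If $\sigma$ is fixed, the records occupy $O\big(m^2n+m^3\sum_X e(X)\big)$ words, where $X$ ranges over the frequent closed patterns.*

*Proof.* The first two claims have been established above. For the third, we show that $|K(X)|\le2m\,e(X)$ in every pattern record.

An insertion affecting $X$ raises its excess by one and adds at most $m+1\le2m$ transactions to the old kernel. A deletion lowers the excess by one, and step 3 removes up to $2m$ transactions to restore the bound. An index for $K$ occupies $O(m^2|K|)$ words, and the root holds at most $n$ transactions. ∎

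A sliding window uses one deletion and one insertion per step. A growing dataset with a relative threshold $\lceil sn\rceil$, where $0<s\le1$, uses one insertion and at most one increase.

**Corollary 1.** *For uniquely labelled transactions and fixed $\sigma$, inserting $n$ transactions into an empty dataset takes total time $O\big(m^3L^2(n+\sum_X e(X))\big)$. The sum is over the frequent closed patterns of the final dataset.*

*Proof.* Every pattern that enters the table stays there. A pattern $X$ contributes to $\Delta$ only when an insertion raises its support to a value of at least $\sigma$. This happens $e(X)$ times. ∎

## 6. MAINTAINING THE CORESET

The coreset of frequent closed graphs in [1] weights each pattern by its *relative support* $r$. These weights are determined by
$$\sum_{Y\supseteq X}r(Y)=\mathrm{supp}(X),$$
where $X$ and $Y$ range over the frequent closed patterns. Solving these equations by substitution may require quadratically many operations in the number of patterns. The next theorem keeps the cost linear in $\Delta$.

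**Theorem 2.** *For uniquely labelled transactions and fixed $\sigma$, all relative supports can be maintained with $O(m^4\Delta)$ additional operations per insertion or deletion, on integers of $O(m+\log n)$ bits.*

*Proof.* Use the notation of Proposition 1, and take closures in $\mathcal D^+$ unless stated otherwise. Let $r^+$ and $r^-$ be the two weight functions. Extend $r^-$ by zero to the table of $\mathcal D^+$, and put $\delta=r^+-r^-$.

For $X$ in that table, the sum $\sum_{Y\supseteq X}r^-(Y)$ is zero if $X$ is infrequent in $\mathcal D^-$. Otherwise it equals the support of $X$ in $\mathcal D^-$, because the sum is the same for $X$ and for its closure in $\mathcal D^-$. Thus
$$\sum_{Y\supseteq X}\delta(Y)=f(X):=\begin{cases}0&\text{if }X\notin\mathcal A,\\ \sigma&\text{if }X\in\mathcal A\text{ has support }\sigma\text{ in }\mathcal D^+,\\ 1&\text{otherwise.}\end{cases}$$
Superpatterns of a table entry outside $\mathcal A$ are also outside $\mathcal A$. By downward induction, $\delta$ vanishes there. It remains to find $\delta$ on $\mathcal A$.

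Fix $a\in t$ and consider the members of $\mathcal A$ containing $a$. A *walk* is a sequence of edges that starts with $a$, in which consecutive edges share a vertex. Order walks by length and then lexicographically.

For patterns $X\subsetneq Y$ containing $a$, let $\mathrm{key}(X,Y)$ be the first walk that lies in $Y$ but not in $X$. Its proper prefixes are earlier walks, so only its last edge is outside $X$. Call $(X,X')$ an *arc* if $X'=\mathrm{cl}(X+j)\in\mathcal A$ and $j$ is the last edge of $\mathrm{key}(X,X')$.

Start with $g=f$, and process the arcs in increasing order of key, setting
$$g(X)\leftarrow g(X)-g(X').$$
We claim that, once all keys up to a walk $w$ have been processed,
$$g(X)=\delta(X)+\sum_{Y\supsetneq X,\ \mathrm{key}(X,Y)>w}\delta(Y). \tag{3}$$

Consider the step for $w$. If no $Y\in\mathcal A$ has $\mathrm{key}(X,Y)=w$, neither side changes for $X$. Otherwise let $j$ be the last edge of $w$, and put $X'=\mathrm{cl}(X+j)$. Every such $Y$ contains $X'$. Hence $X'\in\mathcal A$, and $(X,X')$ is the unique arc leaving $X$ with key $w$.

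The patterns $X$ and $X'$ contain the same walks before $w$, and $X'$ contains $w$. So $\mathrm{key}(X,Y)=w$ holds exactly when either $Y=X'$, or $Y\supsetneq X'$ and $\mathrm{key}(X',Y)>w$. No key from $X'$ equals $w$. Therefore $g(X')$ does not change in this step, and it is the sum of $\delta$ over precisely these $Y$. This proves (3). After the last arc, $g=\delta$.

There are at most $m\Delta$ candidate arcs, all supplied by the traversal in Section 5. Breadth-first search finds each key in $O(m^2)$ time. Keys have length at most $m$ and $\Delta\le2^m$, so sorting takes $O(m^3\Delta)$ time. Repeating for every $a\in t$ gives the stated bound.

Finally, (3) sums $\delta(Y)$ over the $Y\supseteq X$ that avoid a certain set of edges of $t$, namely the adjacent edges $j$ with $\mathrm{key}(X,X+j)\le w$. Inclusion–exclusion writes this as a signed sum of at most $2^m$ terms, each zero or a value of $f$. So all values of $g$ and $\delta$ are at most $\sigma2^m$ in absolute value. Any dataset of size $n$ can be built by $n$ insertions, so $|r|\le n\sigma2^m$. Since $\sigma\le n$ whenever the table is nonempty, $O(m+\log n)$ bits suffice. ∎

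## 7. LIMITS OF INCREMENTAL MINING

SETH [9] asserts that for every $\epsilon>0$ there is a $w$ such that satisfiability of $w$-CNF formulas on $\nu$ variables cannot be decided in time $O(2^{(1-\epsilon)\nu})$. The bounds below also apply to randomized miners if SETH is assumed for randomized algorithms.

### 7.1 Repeated Labels

We now allow labels to repeat. Patterns are connected labelled graphs up to isomorphism, and containment is label-preserving subgraph isomorphism.

The Orthogonal Vectors problem asks whether two sets $U,V$ of $N$ vectors in $\{0,1\}^d$ contain $u\in U$ and $v\in V$ with $\sum_k u_kv_k=0$. Under SETH it has no algorithm running in time $N^{2-\epsilon}d^{O(1)}$, for any $\epsilon>0$ [16]. We encode it by paths in a labelled graph, as is done in lower bounds for string matching [8].

**Theorem 3.** *Assume SETH, and let $\epsilon>0$ and $c$ be constants. If each label may occur twice in a transaction, no miner reports the changes to the frequent closed patterns in amortized time $O(n^{1-\epsilon}(m+\Delta)^c)$. This holds even with insertions only and a fixed threshold.*

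*Proof.* For $v\in V$, let $P_v$ be the path with vertex labels
$$x_0,\ y_{1,v_1},\ x_1,\ \ldots,\ y_{d,v_d},\ x_d.$$

For $u\in U$, build a graph $G_u$ as follows. Take vertices $(k,s)$ labelled $x_k$, for $0\le k\le d$ and $s\in\{0,1\}$. For each $k\ge1$ and $s,b\in\{0,1\}$, add a vertex labelled $y_{k,b}$ and join it to $(k-1,s)$ and to $(k,\max\{s,bu_k\})$. Then delete $(0,1)$ and $(d,0)$. Each label occurs at most twice, and there are at most $8d$ edges.

An embedding of $P_v$ in $G_u$ corresponds to a sequence with $s_0=0$, $s_k=\max\{s_{k-1},v_ku_k\}$ and $s_d=1$. It exists exactly when $u$ and $v$ are not orthogonal.

Set $\sigma=N+1$ and insert all the graphs $G_u$. Nothing is frequent yet, so $\Delta=0$ for these updates. Then insert the paths $P_v$. Only subpaths of the inserted path can change, so $\Delta=O(d^2)$.

The paths are distinct and of equal length. Hence $P_v$ becomes frequent exactly when $v$ is orthogonal to no $u\in U$. In that case it is also closed, since the transaction $P_v$ contains none of its proper superpatterns. The miner would thus solve Orthogonal Vectors in time $N^{2-\epsilon}d^{O(1)}$. ∎

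### 7.2 Batches and Falling Thresholds

Let $C$ be the final number of frequent closed patterns. Corollary 1 gives total time $O(m^3L^2\,n(1+C))$. A batch miner need not produce intermediate answers, but in the worst case it cannot improve on this quadratic behaviour. Our proof groups variables into blocks, following [12].

**Theorem 4.** *Assume SETH, and let $\epsilon>0$ and $c$ be constants. No algorithm lists the frequent closed itemsets with their supports in time $O(m^c(n+C)^{2-\epsilon})$.*

*Proof.* We may assume $\epsilon<1$. Let $\varphi$ be a $w$-CNF formula, and let $k\ge2$ be a constant chosen below. After padding, split the variables into $k$ left blocks and $k$ right blocks of $b$ variables each. Put $q=2^b$ and $N=q^k$, so that $\varphi$ has $N^2$ assignments.

A *choice* is an assignment to one left block. There are $kq$ choices. An *item* is a nonempty set of at most $w$ choices. For a set $S$ of choices, let $I(S)$ be the set of all items contained in $S$.

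Identify the choices with distinct elements of a field $F$ of characteristic two, where $kq\le|F|<2kq$. Fix a subset $H$ containing half of $F$. The dataset has two parts.

- For each polynomial $h$ over $F$ of degree at most $k$, include the transaction $I(S_h)$, where $S_h$ is the set of choices that $h$ maps into $H$. There are $B=|F|^{k+1}$ such transactions.
- For each assignment $y$ to the right blocks, include a transaction $t_y$. It contains every item except those whose choices lie in distinct blocks and, together with $y$, make all literals of some clause false.

Set $\sigma=B/2^k$. The values of a random $h$ at any $k+1$ distinct points are independent and uniform. An itemset involving at most $k$ distinct choices therefore has support at least $\sigma$. Every other itemset has support at most $B/2^{k+1}+N<\sigma$, because $B/2^{k+1}\ge q^{k+1}>N$. For constant $k$ and $w$, it follows that
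$$C=O(N),\qquad n=O(N^{1+1/k}),\qquad m=O(N^{w/k}).$$

Let $x$ be an assignment to the left blocks, regarded as a set of $k$ choices. Then $I(x)$ is maximal frequent, and hence closed. A clause meets at most $w$ left blocks, so $I(x)\subseteq t_y$ exactly when $(x,y)$ satisfies $\varphi$. Consequently,
$$\mathrm{supp}(I(x))=\sigma+|\{y:(x,y)\text{ satisfies }\varphi\}|.$$

The output of the algorithm thus decides satisfiability. Up to factors polynomial in the size of $\varphi$, construction and mining take time
$$N^{1+(w+1)/k}+N^{cw/k+(1+1/k)(2-\epsilon)}.$$
For large $k$, both exponents are below $2-\epsilon/2$. This solves $w$-CNF satisfiability on $\nu$ variables in time $O(2^{(1-\epsilon/4)\nu})$ for every $w$, contradicting SETH. ∎

**Corollary 2.** *Assume SETH, and let $\epsilon>0$ and $c$ be constants. Neither of the following miners exists, even for itemsets and with amortized bounds.*

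1. *A miner supporting insertions and unit decreases of $\sigma$ in time $O(m^cn^{1-\epsilon}(1+\Delta))$.*
2. *A miner that answers support queries in time $O(m^cn^{1-\epsilon})$, and performs an insertion in time $O(m^cn^{1-\epsilon}(1+\Delta_0))$ while reporting the $\Delta_0$ patterns that enter the table.*

*Proof.* With the first miner, insert $n$ transactions at threshold $n+1$, and then lower the threshold to the required value. The values of $\Delta$ sum to $C$.

With the second, insert the transactions at the required threshold, and then query each reported pattern. The values of $\Delta_0$ sum to $C$.

Either procedure contradicts Theorem 4. ∎

## 8. CONCLUSIONS

For uniquely labelled graphs, and in particular for itemsets, frequent closed mining can be exact and instance-incremental. The worst-case cost of an insertion or deletion is the number of changed patterns, up to a factor polynomial in the transaction size and in the logarithm of the window size. Under SETH this fails once a label can occur twice, so the guarantee cannot be extended to all labelled graphs.

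Two questions remain. The first is whether the kernels can be stored in much less than $\sum_X e(X)$ space without slowing the updates. The second is which classes with repeated labels, such as restricted classes of molecules, admit kernels that can be repaired locally.
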